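\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Large Must the Weights Be to Count to $n$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the occurrences of a query token is believed to become hard for transformers once the vocabulary size $m$ exceeds the embedding dimension $d$. We determine the cost of this transition for one-layer softmax transformers with a ReLU MLP, a scalar output and no normalization layers, in exact arithmetic. The cost is measured by the \emph{gain}: the product of the embedding norm, the value matrix norm and the Lipschitz constant of the readout. Attention logits are unrestricted. Fix $m$, $d\ge3$, the number of heads $H$ and an MLP width of at least $m$, and let the context length $n$ grow. We prove that the least gain that allows counting is $\Theta(n)$ if $d\ge m-1$, and $\Theta(n^{1+1/H})$ if $d\le m-2$. More generally, for $H+2\le d\le m-2$ and MLP width $W$, the least gain is $n\cdot\max\{1,(n/(W+1)^{H+1})^{1/H}\}$ up to factors polynomial in $d$ and $H$. The lower bound holds for all attention patterns and all additive positional embeddings. It follows that, for fixed $d$ and $H$ in this range, counting with linear gain takes width $\Theta(n^{1/(H+1)})$, well below the linear width suggested by earlier work.
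\end{abstract}

\section{Introduction}

A transformer that is asked how many times the last token of its input has appeared faces a basic obstacle. Attention returns an average, and the question asks for a sum. \citet{yehudai} called this task \textbf{Query Count} (QC) and studied it as a function of the context length $n$, the vocabulary size $m$ and the embedding dimension $d$. When $d\ge m$, a uniform head stores a histogram, and the task is easy. When $d<m$, they use a head that attends to the copies of the query. This head returns the reciprocal of the count, which an MLP of width $O(n)$ then inverts. They argue that for $d<m$ either the MLP or the weights must be large, and that there is a phase transition at $d=m$.

Their results leave open whether such a transition exists for \emph{all} constructions. The obstructions they give at $d<m$ concern two particular algorithms. Their general bound on the weights is linear in $n$, as is the cost of the histogram itself, and it does not single out $d=m$. The role of the number of heads $H$ is also unexplained.

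We settle these questions for one-layer transformers with ReLU MLPs, a scalar output and no normalization. As in the general bound of \citet{yehudai}, we measure weights by the product of the embedding norm, the value matrix norm and the Lipschitz constant of the readout. We call this product the gain $G$. It bounds the factor by which a perturbation of the attention output, relative to the size of the values, is amplified in the answer. Our results are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{A transition at exactly $d=m-1$.} Fix $m$, $H$, $d\ge3$ and an MLP width $W\ge m$. The optimal gain is $\Theta(n)$ for $d\ge m-1$, and $\Theta(n^{1+1/H})$ for $d\le m-2$. Thus the loss of one dimension costs a polynomial factor. Further losses, down to $d=3$, do not change the exponent.

\item \textbf{The trade-off between gain, heads and width.} For $H+2\le d\le m-2$, the optimal gain for additive error $\Delta\in[1/2,n/8]$ is
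\[
n\cdot\max\Big\{1,\ \Big(\frac{n}{\Delta\,(W+1)^{H+1}}\Big)^{1/H}\Big\}
\]
up to factors polynomial in $d$ and $H$, and independent of $m$. In particular, for fixed $d$ and $H$, linear gain requires and is attained with width $\Theta(n^{1/(H+1)})$.

\item \textbf{Variable context length.} Suppose that there are no positional embeddings and the length varies up to $n$. For $d\ge H+2$, the same formula then governs counting over two symbols, up to factors polynomial in $H$. This extends the tight single-head, MLP-free bound of \citet{shaffy} to any number of heads and any width.
\end{itemize}

The main technical contribution is the lower bound. It has to rule out soft heads whose nonlinearities cancel one another, positional embeddings that treat each position differently, and an MLP that behaves differently on different inputs. The proof extends the token counts to complex values. Averaging over a circle in the complex plane then removes every head that is far from uniform, and the heads that remain cannot count when the embeddings are affinely dependent.

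\section{Related Work}

Counting through the attention weight of a distinguished position goes back to \citet{weiss}. \citet{behrens} give many one-layer constructions, including one in dimension $4$ that uses a beginning-of-sequence token and a sharp softmax. Their models have one output logit per count, so the readout grows linearly with the largest count. Our constructions start from these ideas and from the CountAttend head of \citet{yehudai}. Our results also correct two statements of the latter paper, as explained in Section~\ref{sec:consequences}.

The closest result is due to \citet{shaffy}. They count one of two symbols in a context of variable length at most $n$, using one head, no MLP and no positional embeddings. Without normalization, they show that a readout magnification of order $n^2$ is necessary and sufficient. They also determine the effect of LayerNorm, which we do not study. Their obstruction comes from the varying length: at a fixed length, two symbols can be counted with linear gain. We treat the obstruction caused by the vocabulary, and we allow many heads, an MLP and positional embeddings.

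A layer with $H$ heads is a rational function of degree $O(H)$ of the token indicators. This fact underlies the parity lower bounds of \citet{kozachinskiy}, \citet{hsu} and \citet{rajaraman}. The last of these papers also combines heads with shifted denominators by partial fractions, as we do in the upper bound. Degree alone cannot prove our lower bound, since one head solves QC if its gain is large enough. We also use the piece-counting argument of \citet{telgarsky}, and a way of finding equal subset sums with sunflowers that is due to \citet{erdossarkozy}.

\section{Setting and Problem Setup}

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, and $\be_i$ for the standard basis vectors. Norms are Euclidean or spectral unless marked otherwise. The letters $c,C,C_0$ denote positive absolute constants.

\subsection{Transformers}

The input is $x\in[m]^n$, and position $j$ holds $X_j=\bv_{x_j}+\bp_j\in\reals^d$. Head $h\in[H]$ has a value matrix $V_h\in\reals^{d\times d}$ and a matrix $A_h\in\reals^{d\times d}$, the scaled product of its key and query matrices. The state at the last position is
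\[
\bz(x)=X_n+\sum_{h=1}^H\sum_{j=1}^n\alpha_{h,j}V_hX_j,
\qquad
\alpha_{h,j}=\frac{\exp(X_j^\top A_hX_n)}{\sum_{l=1}^n\exp(X_l^\top A_hX_n)}.
\]
Causal masking has no effect at this position. The output is $T(x)=f(\bz(x))$, where the \emph{readout} $f:\reals^d\to\reals$ consists of the MLP, its residual connection and a final affine map.

Formally, $f$ is a ReLU network with hidden layers of widths $W_1,\dots,W_L$. Each neuron, and the output, may read $\bz$ and all earlier layers. A readout \emph{of width $W$} has a single hidden layer with at most $W$ neurons, and $W=0$ means that $f$ is affine. Arithmetic is exact, and all parameters may depend on $n$. The \emph{gain} of $T$ is
\[
G=\Lip(f)\cdot\max_h\|V_h\|\cdot\max_{i,j}\|\bv_i+\bp_j\|.
\]
The matrices $A_h$ do not enter $G$, so our lower bounds hold however sharp the attention is.

\subsection{Counting Tasks}

\textbf{Query Count (QC).} The target is $y_{QC}(x)=|\{j\in[n]:x_j=x_n\}|$. A transformer has \emph{error $\Delta$} if $|T(x)-y_{QC}(x)|\le\Delta$ for all $x\in[m]^n$. It \emph{solves} QC if this holds for some $\Delta<1/2$.

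\textbf{Variable-Length Count (VLC).} This is the task of \citet{shaffy}. The input consists of at most $n$ symbols from $\{\texttt a,\texttt b\}$ followed by a marker \texttt{\#}, and the target is the number of \texttt a's. There are no positional embeddings, and the output is read at the marker.

Given $n$, $H$ and $\Delta$, our bounds are expressed through
\[
\kappa(M)=\max\Big\{1,\ \Big(\frac{n}{\Delta\,M^{H+1}}\Big)^{1/H}\Big\}.
\]

\section{Query Count}
\label{sec:QC}

We first record the cost of counting when $d\ge m-1$. We then give a construction for $d\le m-2$ and a lower bound that matches it. The remaining proofs of this section are in Appendix~\ref{app:QC}.

\subsection{The Histogram Solution for $d\ge m-1$}

The histogram solution of \citet{yehudai} can be run in one dimension fewer, because the frequencies sum to one.

\begin{proposition}\label{prop:hist}
If $d\ge m-1$, a transformer with one head, width $m$ and gain at most $\sqrt m\,n$ computes $y_{QC}$ exactly. Conversely, for all $d$, $H$ and $m\ge2$, error $\Delta\in[1/2,n/8]$ requires $G\ge n/(4H)$.
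\end{proposition}

\begin{proof}
Take $\bv_i=\be_i-\frac1m\mathbf 1$ in the $(m-1)$-dimensional space $\mathbf 1^\perp\subset\reals^m$, with $\bp_j=0$, $A_1=0$ and $V_1=I$. If token $i$ occurs $c_i$ times, then $z_i+2/m=\mathbb I[i=x_n]+c_i/n$. Hence $f(\bz)=n\sum_i\relu(z_i+2/m-1)$ equals $c_{x_n}$, and $\Lip(f)\le\sqrt m\,n$.

For the converse, two inputs with the same last token have outputs within $2HG$ of each other, while their counts can be $1$ and $n$. So $2HG\ge n-1-2\Delta\ge n/2$.
\end{proof}

\subsection{Counting with Several Sinks}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
Let $m\ge2$, $H\ge1$, $W\ge0$ and $0<\Delta\le n$. Suppose that $d\ge H+2$, or that $W=0$ and $d\ge3$. Then there is a transformer with $H$ heads and width $W$ that has error $\Delta$ on QC and gain
\[
G\le 250\,H^3\,n\,\kappa(W+1).
\]
\end{theorem}

Each head attends to the copies of the query and gives extra weight to the last position, which acts as a sink. Let $t\approx(y_{QC}-1)/n$. The sink of head $h$ receives attention $1/(1+\sigma_ht)$, where we are free to choose $\sigma_h>0$. If $\sigma_h$ is of order $\sigma\ll1$, this is nearly linear in $t$, and reading it requires gain about $n/\sigma$.

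A suitable combination of $H$ heads equals $t$ up to a term of order $\sigma^Ht^{H+1}$. The MLP can form splines of degree $H$ from the heads, and so reduces this term by a further factor of order $W^{H+1}$. The gain does not depend on $m$. Only the logits do, and they have size $O(m^2\log(2n/\Delta)+\log(nH\kappa(W+1)))$.

\subsection{A Matching Lower Bound for $d\le m-2$}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $d\le m-2$ and $1/2\le\Delta\le n/8$. Suppose that a transformer with $H$ heads and a readout of widths $W_1,\dots,W_L$ has error $\Delta$ on QC. Put $M=\prod_{l=1}^L(1+HW_l)$. Then
\[
G\ge c\,(dH)^{-12}\,n\,\kappa(M).
\]
In particular, a readout of width $W$ requires $G\ge c\,(dH)^{-14}\,n\,\kappa(W+1)$.
\end{theorem}

The proof has three parts. First, we freeze a few positions and split the others into blocks that attention can barely tell apart. This removes the positional embeddings. Second, we find a small family of inputs on which the MLP is affine. Within this family, one block serves as a probe and is filled with each of $d+2$ tokens in turn. The histogram of the other blocks moves along a line with parameter $s$.

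Third, we combine the $d+2$ outputs with the coefficients of an affine dependence between the token embeddings. The result is a rational function of $s$, and correctness forces it to be close to a nonzero constant. We average it over a large circle in the complex plane. A head whose pole is inside the circle contributes exactly zero. A head whose pole is outside is almost uniform over the tokens, so the dependence makes its contribution small. The function must therefore be far from that constant somewhere on the circle. Since its degree is low, this bounds the radius from below, and with it the gain.

The theorem also holds if $\bp_j=0$ and the logit of position $j$ is an arbitrary function of $(h,j,x_j,x_n)$. This covers rotary embeddings and relative position biases.

\subsection{Consequences}
\label{sec:consequences}

Apply Proposition~\ref{prop:hist}, Theorem~\ref{thm:upper} with $\Delta=1/4$, and Theorem~\ref{thm:lower} with $\Delta=1/2$. Since surplus heads and neurons can be set to zero, we obtain the following.

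\begin{corollary}[\textbf{Phase Transition}]\label{cor:main}
For transformers that solve QC, as $n\to\infty$:
\begin{enumerate}[leftmargin=*]
\item Fix $m$, $H$, $d\ge3$ and $W\ge m$. The optimal gain is $\Theta(n)$ if $d\ge m-1$, and $\Theta(n^{1+1/H})$ if $d\le m-2$.
\item Fix $H$, $m$ and $d$ with $H+2\le d\le m-2$, and a constant $B\ge250H^3$. The least width that allows gain $Bn$ is $\Theta(n^{1/(H+1)})$.
\item Fix $m$, $W$ and $d$ with $3\le d\le m-2$. Gain $n(\log n)^{O(1)}$ is achievable if and only if $H=\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{corollary}

\paragraph{Two earlier statements.}
Lemma 4.4 of \citet{yehudai} asserts that inverting $1/x$ on $[1/n,1]$ well enough to recover counts takes width $\Omega(n)$. In fact $O(\sqrt n)$ neurons suffice. The chord of $1/x$ over $[1/b,1/a]$ has maximal error $(\sqrt b-\sqrt a)^2$, so interpolation at the points $4/j^2$, for $2\le j\le\lceil2\sqrt n\rceil$, has error $1/4$.

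Their Theorem 4.5 implies that, for fixed $d$ and $n$, the gain must diverge as $m\to\infty$. Theorem~\ref{thm:upper} shows that this fails without a hypothesis on the logits. Their proof treats attention as uniform, which it need not be at the query position. Corollary~\ref{cor:main} shows that the transition they predicted nevertheless exists, and that it appears in the exponent of $n$.

\section{Variable-Length Count}
\label{sec:VLC}

When the length varies and is not encoded, no choice of dimension avoids the trade-off.

\begin{theorem}\label{thm:variable}
Let $1/2\le\Delta\le n/8$. In every dimension, a transformer with $H$ heads and width $W$ that has error $\Delta$ on VLC satisfies $G\ge cH^{-14}n\,\kappa(W+1)$. Gain $250H^3n\,\kappa(W+1)$ is achievable if $d\ge H+2$, or if $W=0$ and $d\ge3$.
\end{theorem}

The idea is to regard an absent symbol as a token of weight zero. It can be assigned the same value vector as \texttt a, which supplies the affine dependence. For $H=1$, $W=0$ and constant $\Delta$ we recover the rate $n^2$ of \citet{shaffy}. The proof is in Appendix~\ref{app:VLC}.

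\section{Conclusions and Future Work}

For one-layer transformers with ReLU readouts, affine dependence of the token embeddings has a precise price. With a fixed architecture and $d\ge3$ it multiplies the required gain by $n^{1/H}$. When $d\ge H+2$, an MLP of width about $n^{1/(H+1)}$ removes this factor.

The results have several limitations. We have not optimized the polynomial factors in $d$ and $H$, and Theorem~\ref{thm:lower} improves on the linear bound only when $\kappa$ exceeds them. It is therefore an asymptotic statement about long contexts, and it says nothing about training. For growing width, we have matching constructions only with one hidden layer and $d\ge H+2$. The lower bound does not cover LayerNorm, smooth or gated activations, classification outputs, or a second attention layer. The corresponding trade-offs for these architectures are natural next questions.

\appendix

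\section{Proofs from Section~\ref{sec:QC}}
\label{app:QC}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:approx}
Let $\rho\ge2$ and $N=\lfloor W/2\rfloor+1$. Put $\sigma=1/(2H^3\rho)$, $\sigma_h=\sigma h^2$ and $\phi_h(t)=1/(1+\sigma_ht)$. There is a readout $\psi:\reals^H\to\reals$ of width $W$, with $\Lip(\psi)\le22H^3\rho$, such that
\[
|\psi(\phi_1(t),\dots,\phi_H(t))-t|\le\rho^{-H}N^{-(H+1)}\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Note that $(H+1)\sigma_h\le1/2$. Let $D(t)=\prod_h(1+\sigma_ht)$ and $\Lambda=\prod_h\sigma_h=\sigma^H(H!)^2$. For a polynomial $p$ of degree at most $H$, partial fractions give $p/D=c_0+\sum_hc_h\phi_h$, where $c_h=p(-1/\sigma_h)/\prod_{j\ne h}(1-\sigma_j/\sigma_h)$ for $h\in[H]$. Since
\[
\prod_{j\ne h}\frac{j^2}{|j^2-h^2|}=\frac{2(H!)^2}{(H-h)!\,(H+h)!}\le2,
\]
these coefficients satisfy
\begin{equation}\label{eq:coef}
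|c_h|\le2\sigma_h^H\,|p(-1/\sigma_h)|/\Lambda.
\end{equation}

Let $B_k(x)$ be the Bernoulli polynomials. We use the standard identities
\[
B_k(x)=\sum_{j=0}^k\binom kjB_j(0)x^{k-j},\qquad B_k(x+1)-B_k(x)=kx^{k-1}.
\]
Also $|B_k|\le k!$ on $[0,1]$. This follows by induction, since $B_0=1$ and, for $k\ge1$, we have $B_k'=kB_{k-1}$ and $\int_0^1B_k=0$. Define
\[
Q(t)=\frac{B_{H+1}(Nt)}{N^{H+1}},\qquad
E(t)=Q(t)-\frac{H+1}{N}\sum_{a=1}^{N-1}\relu(t-a/N)^H.
\]
On $[a/N,(a+1)/N]$ the difference identity gives $E(t)=B_{H+1}(Nt-a)/N^{H+1}$. As $D\ge1$ on $[0,1]$, we have there
\[
\Big|\frac{\Lambda E}{D}\Big|\le\frac{\sigma^H(H+1)(H!)^3}{N^{H+1}}\le\frac{(2H^3\sigma)^H}{N^{H+1}}=\rho^{-H}N^{-(H+1)}.
\]
It remains to implement the function
\begin{equation}\label{eq:net}
t-\frac{\Lambda E}{D}=\frac{tD-\Lambda Q}{D}+\frac{H+1}{N}\sum_{a=1}^{N-1}\frac{\Lambda\relu(t-a/N)^H}{D}.
\end{equation}

Since $Q$ is monic, $tD-\Lambda Q$ has degree at most $H$. So the first term on the right is affine in the $\phi_h$. We have $D(-1/\sigma_h)=0$ and
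\[
|Q(-1/\sigma_h)|\le\sigma_h^{-(H+1)}\sum_{j\ge0}((H+1)\sigma_h)^j\le2\sigma_h^{-(H+1)}.
\]
By \eqref{eq:coef}, the coefficients of this term satisfy $\sum_{h\ge1}|c_h|\le\sum_h4/\sigma_h\le14H^3\rho$.

Now let $\theta=a/N$. For odd $H$, the $a$-th summand in \eqref{eq:net} is $\relu(\Lambda(t-\theta)^H/D)$. For even $H$ it is
\[
\relu\big(\Lambda(t-\theta)^{H-1}(1+t-\theta)/D\big)-\relu\big(\Lambda(t-\theta)^{H-1}/D\big),
\]
because $1+t-\theta>0$. Each numerator here is $\Lambda$ times a product of at most $H$ factors $t-\theta'$ with $|\theta'|\le1$. By \eqref{eq:coef}, each ReLU is applied to an affine function of the $\phi_h$ with coefficients $|c_h|\le2(1+\sigma_h)^H\le4$. There are at most $2(N-1)\le W$ neurons, each with output weight $\pm(H+1)/N$. Therefore $\Lip(\psi)\le14H^3\rho+8H(H+1)\le22H^3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:approx} with $\rho=8\kappa(W+1)$. Since $N\ge(W+1)/2$, the error of $\psi$ is at most $2\cdot4^{-H}\Delta/n\le\Delta/(2n)$.

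Let $\bv_i=\cos(2\pi i/m)\be_1+\sin(2\pi i/m)\be_2$. Let $\bp_n=\be_3$, and $\bp_j=0$ for $j<n$. Set
\[
A_h=\operatorname{diag}(\tau,\tau,\ln(n/\sigma_h),0,\dots,0),\qquad \tau=\frac{\ln(2n/\Delta)}{1-\cos(2\pi/m)}.
\]
Divide all unnormalized attention weights by $e^\tau$. The last position then has weight $n/\sigma_h$. Each earlier copy of the query has weight $1$, and every other position has weight at most $\Delta/(2n)$. The total weight of the positions $j<n$ is the same for all heads. Call it $nt$. Then $t\in[0,1]$, $|1+nt-y_{QC}|\le\Delta/2$, and $\alpha_{h,n}=\phi_h(t)$.

If $d\ge H+2$, take $V_h=\be_{h+2}\be_3^\top$ and $f(\bz)=1+n\psi(z_3-1,z_4,\dots,z_{H+2})$. If $W=0$, write $\psi=c_0+\sum_hc_h\phi_h$, and take $V_h=c_h\be_3\be_3^\top$ and $f(\bz)=1+n(c_0+z_3-1)$. In both cases the output is $1+n\psi(\phi_1(t),\dots,\phi_H(t))$, which is within $\Delta$ of $y_{QC}$. The gain is at most $\sqrt2\,n\cdot22H^3\rho\le250H^3n\,\kappa(W+1)$.
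\end{proof}

\subsection{A Lower Bound for Block Models}

We first prove the lower bound in a model without positions. A \emph{block model} has $r$ blocks, each of a type in $I=\{0,\dots,\nu\}$, where $\nu\ge1$. Its input is a \emph{histogram}, that is, a vector $\bk=(k_0,\dots,k_\nu)$ of nonnegative integers with sum $r$. Its state is
\begin{equation}\label{eq:block}
\bz^*(\bk)=\bz_0+\sum_{h=1}^H\frac{Z_h\bar\bw_h+\sum_{i\in I}k_ib_{h,i}\bw_{h,i}}{D_h(\bk)},
\qquad D_h(\bk)=Z_h+\sum_{i\in I}k_ib_{h,i}.
\end{equation}
Here $Z_h>0$, $b_{h,i}\ge0$, and all the vectors $\bar\bw_h,\bw_{h,i}$ have norm at most $1$. The model is \emph{dependent} if there are real numbers $u_i$ with
\begin{equation}\label{eq:dep}
u_0=1,\qquad|u_i|\le1,\qquad\sum_{i\in I}u_i=0,\qquad\sum_{i\in I}u_i\bw_{h,i}=0\quad\text{for all }h.
\end{equation}
Throughout this subsection, $f$ is a readout with $\Lip(f)\le G$, and $M=\prod_l(1+HW_l)$. The \emph{pattern} of $\bk$ is the set of neurons of $f$ whose input at $\bz^*(\bk)$ is positive.

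\begin{lemma}\label{lem:pattern}
Along a finite arithmetic progression of histograms, the pattern changes at most $M-1$ times.
\end{lemma}

\begin{proof}
Index the progression by $s$. Every affine function of $\bz^*$ has the form $p(s)/\prod_hD_h$, with $\deg p\le H$ and a positive denominator. Consider an interval of indices on which the pattern of the layers before layer $l$ is constant. On this interval the input of each neuron in layer $l$ has the above form. For small $\epsilon>0$, the polynomial $p-\epsilon$ is positive at the indices where $p>0$ and negative at the others. So the neuron switches at most $H$ times, and layer $l$ splits the interval into at most $1+HW_l$ intervals. The claim follows by induction on $l$.
\end{proof}

\begin{proposition}\label{prop:block}
Let $R=M(H+2)(\nu+1)$ and $r=(\nu+2H^2)R$. Suppose that a dependent block model satisfies
\[
|f(\bz^*(\bk))-c_0-\beta k_0|\le2\Delta\qquad\text{for every histogram }\bk,
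\]
where $c_0\in\reals$ and $0<\beta\le G/H$. Then
\[
G\ge\frac{\beta}{2^{11}\nu H^5}\Big(\frac{\beta}{272\,\nu H^2\Delta}\Big)^{1/H}.
\]
\end{proposition}

\begin{proof}
Let $\bxi_i=\be_i-\be_0$ for $i\in I$. Adding $\bxi_i$ to a histogram changes one block from type $0$ to type $i$. Put $\mu_{h,i}=b_{h,i}-b_{h,0}$ and $\delta_h=\max_i|\mu_{h,i}|$.

\paragraph{1. A direction that every nonuniform head detects.}
For each $h$ choose $i(h)\ge1$ with $|\mu_{h,i(h)}|=\delta_h$. For $i\in\{i(1),\dots,i(H)\}$, draw $y_i$ independently and uniformly from $\{0,\dots,H\}$. Set the other $y_i$ to zero. Let
\[
\by=\sum_{i\ge1}y_i\bxi_i,\qquad Y=\sum_{i\ge1}y_i\le H^2,\qquad\lambda_h=\sum_{i\ge1}y_i\mu_{h,i}.
\]
Given the other coordinates, at most one value of $y_{i(h)}$ makes $|\lambda_h|<\delta_h/2$. The probability that this happens for some $h$ is at most $H/(H+1)$. So we can fix $\by$ with
\begin{equation}\label{eq:lambda}
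\delta_h/2\le|\lambda_h|\le H^2\delta_h\qquad\text{for all }h.
\end{equation}

\paragraph{2. A region on which the readout is affine.}
Draw $k'_1,\dots,k'_\nu$ uniformly from $[R]$ and $t$ uniformly from $\{0,\dots,R-1\}$, all independently. Put $k'_0=r-\sum_{i\ge1}k'_i$ and $\bk=\bk'+t\by$. Consider the points
\begin{equation}\label{eq:points}
\bk+\bxi_i+s\by,\qquad i\in I,\quad s\in\{0,\dots,H+1\}.
\end{equation}
At each of them, coordinates $1,\dots,\nu$ sum to at most $(\nu+H^2)R+H^3+1<r$. So all of these points are histograms with positive coordinates.

Join $\bk+s\by$ to $\bk+\bxi_i+s\by$ for each $i\ge1$, and join $\bk+s\by$ to $\bk+(s+1)\by$ for $s\le H$. This connects the points using fewer than $(\nu+1)(H+2)$ edges. For an edge of the first kind, condition on everything except $k'_i$. For an edge of the second kind, condition on everything except $t$. In both cases the edge is uniform among $R$ consecutive steps of an arithmetic progression of histograms. By Lemma~\ref{lem:pattern}, its endpoints have different patterns with probability less than $M/R$. By a union bound, we can fix $\bk$ so that all the points \eqref{eq:points} have the same pattern.

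The set of inputs of $f$ with this pattern is convex, and on it $f(\bz)=\bg^\top\bz+g_0$ for some $\bg$ and $g_0$. We may choose $\bg$ parallel to the affine hull of the set. A convex set has nonempty relative interior, so this choice gives $\|\bg\|\le G$.

\paragraph{3. Complex counts.}
Rescale $Z_h$ and the $b_{h,i}$ by a common factor so that $D_h(\bk)=1$. This preserves \eqref{eq:block} and \eqref{eq:lambda}. Since all $k_i\ge1$, we now have $b_{h,i}\le1$ and $\delta_h\le1$.

For $s\in\mathbb C$, let $F_{h,i}(s)$ be $\bg^\top$ applied to the $h$-th summand of \eqref{eq:block} at $\bk+\bxi_i+s\by$. It has the form
\[
F_{h,i}(s)=\frac{a_{h,i}+a'_hs}{1+\mu_{h,i}+\lambda_hs},
\]
where $a'_h$ does not depend on $i$. Define the error functions
\[
E_i(s)=\bg^\top\bz_0+g_0+\sum_hF_{h,i}(s)-c_0-\beta\big(k_0-\mathbb I[i\ne0]-Ys\big).
\]
By Step 2, $|E_i(s)|\le2\Delta$ for $s=0,\dots,H+1$. By \eqref{eq:dep},
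\begin{equation}\label{eq:Phi}
\Phi(s):=\sum_{i\ge1}u_i\big(E_i(s)-E_0(s)\big)=\sum_{i\in I}u_iE_i(s)=-\beta+\sum_h\sum_{i\in I}u_iF_{h,i}(s).
\end{equation}

Let $S_0=8\nu HG/\beta$, and note that $S_0\ge8H^2$. At most $H$ open intervals of length $S_0/H$ cannot cover $[S_0,2S_0]$. Hence there is $S\in[S_0,2S_0]$ such that
\begin{equation}\label{eq:gap}
\big|S-1/|\lambda_h|\big|\ge S_0/(2H)\ge4\qquad\text{whenever }\lambda_h\ne0.
\end{equation}
We will bound $\Phi$ from below and from above on the circle $|s|=S$.

\paragraph{4. The mean of $\Phi$ on the circle is large.}
If $\lambda_h\ne0$, the denominator of $F_{h,i}$ vanishes at a point within distance $|\mu_{h,i}/\lambda_h|\le2$ of $-1/\lambda_h$. By \eqref{eq:gap}, for a given $h$ these points are either all inside the circle or all outside it.

Suppose that they are inside. The mean of $1/(s-s')$ over the circle is zero when $|s'|<S$. So the mean of $F_{h,i}$ is $a'_h/\lambda_h$, which does not depend on $i$. Since $\sum_iu_i=0$, head $h$ contributes zero to the mean of \eqref{eq:Phi}.

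Suppose instead that they are outside, or that $\lambda_h=0$. Then the mean of $F_{h,i}$ is $F_{h,i}(0)$, and $\delta_h\le2|\lambda_h|\le2/S_0$. Remove one block of type $0$ from $\bk$. In head $h$, what remains has total weight $A=1-b_{h,0}>0$ and a weighted mean value $\bw$ with $\|\bw\|\le1$. Adding a block of type $i$ gives
\[
F_{h,i}(0)=\bg^\top\bw+\theta_i\,\bg^\top(\bw_{h,i}-\bw),\qquad\theta_i=\frac{b_{h,i}}{A+b_{h,i}}.
\]
As $A+b_{h,0}=1$, we have $|\theta_i-\theta_0|=A|\mu_{h,i}|/(A+b_{h,i})\le\delta_h$. Using \eqref{eq:dep},
\[
\Big|\sum_{i\in I}u_iF_{h,i}(0)\Big|=\Big|\sum_{i\ge1}u_i(\theta_i-\theta_0)\,\bg^\top(\bw_{h,i}-\bw)\Big|\le2\nu G\delta_h\le\frac{4\nu G}{S_0}=\frac{\beta}{2H}.
\]
Summing over the heads, the mean of $\Phi$ is within $\beta/2$ of $-\beta$. Therefore
\begin{equation}\label{eq:large}
\max_{|s|=S}|\Phi(s)|\ge\beta/2.
\end{equation}

\paragraph{5. The function $\Phi$ is small on the circle.}
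Let $Q_i(s)=\prod_h(1+\mu_{h,i}+\lambda_hs)$ and $P_i=E_iQ_i$. Each $P_i$ is a polynomial of degree at most $H+1$. Its coefficient of $s^{H+1}$ is $\beta Y\prod_h\lambda_h$, which does not depend on $i$. Thus $P_i-P_0$ has degree at most $H$.

For $s=0,\dots,H+1$, each factor of $Q_i$ has modulus at most $2+H^2(H+1)\le4H^3$. So $|P_i(s)|\le B:=2\Delta(4H^3)^H$ at these points. By Lagrange interpolation, a polynomial of degree at most $j\le S$ that is bounded by $1$ on $\{0,\dots,j\}$ is bounded on the circle by
\[
(2S)^j\sum_{l=0}^j\frac1{l!\,(j-l)!}\le(4S)^j.
\]
Hence, on the circle,
\[
|P_0|\le B(4S)^{H+1},\qquad|P_i-P_0|\le2B(4S)^H.
\]

We next bound the denominators on the circle. By \eqref{eq:gap}, $|1+\lambda_hs|\ge|\lambda_h|S_0/(2H)$. If $|\lambda_h|>1/(2S)$, this is at least $1/(8H)$. Otherwise $|1+\lambda_hs|\ge1/2$. Thus $|1/Q_0|\le(8H)^H$. Moreover, \eqref{eq:lambda} gives $|\mu_{h,i}|/|1+\lambda_hs|\le4H/S_0$, and so
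\[
|Q_0/Q_i-1|\le(1-4H/S_0)^{-H}-1\le8H^2/S_0\le1.
\]
Combining these estimates,
\[
|E_i-E_0|\le\frac{|P_i-P_0|}{|Q_i|}+\frac{|P_0|}{|Q_0|}\,\Big|\frac{Q_0}{Q_i}-1\Big|
\le B(32HS)^H(4+64H^2).
\]
Since $S\le2S_0$, it follows that on the circle
\[
|\Phi|\le136\,\nu H^2\Delta\,(256H^4S_0)^H=136\,\nu H^2\Delta\,\big(2^{11}\nu H^5G/\beta\big)^H.
\]
Comparing this with \eqref{eq:large} proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the sunflower lemma of \citet{erdosrado}: any family of more than $\ell!\,(r-1)^\ell$ distinct sets of size $\ell$ contains $r$ sets whose pairwise intersections are all equal.

\begin{lemma}\label{lem:blocks}
Let $\ba_1,\dots,\ba_N\in[-1,1]^K$, $r\ge2$, $0<\eta<1$ and $\ell=\lceil K\log_2(3N^2/\eta)\rceil$. There are disjoint sets $J_1,\dots,J_r\subseteq[N]$ of a common size $\beta\ge(N-2\ell^2r)/r$ such that
\[
\Big\|\sum_{j\in J_q}\ba_j-\sum_{j\in J_1}\ba_j\Big\|_\infty\le\eta\qquad\text{for all }q\in[r].
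\]
\end{lemma}

\begin{proof}
Start with empty sets, and suppose that at least $2\ell^2r$ indices are still unused. In particular $\ell\le N$. The unused indices have at least $(2\ell r)^\ell$ subsets of size $\ell$. The sums of the $\ba_j$ over these subsets lie in $[-\ell,\ell]^K$, which is covered by at most $(3N^2/\eta)^K\le2^\ell$ cubes of side $\eta/N$. Some cube therefore contains the sums of at least $(\ell r)^\ell>\ell!\,(r-1)^\ell$ subsets.

Choose $r$ of these subsets by the sunflower lemma, and delete their common intersection. This leaves $r$ disjoint nonempty sets of equal size, whose sums differ by at most $\eta/N$ in each coordinate. Add one of them to each $J_q$, and repeat. The process stops after at most $N$ rounds, with fewer than $2\ell^2r$ indices unused.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\kappa=\kappa(M)$, and note that $\kappa\le2n$. By Proposition~\ref{prop:hist}, $G\ge n/(4H)$. This proves the claim if $\kappa<C_0d^{12}H^{10}$, where $C_0$ is a large constant chosen below. The claim is also immediate if $G>n^2$. So assume that
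\begin{equation}\label{eq:regime}
\kappa\ge C_0d^{12}H^{10}\qquad\text{and}\qquad G\le n^2.
\end{equation}
Then $\kappa M^2\le\kappa^HM^{H+1}=n/\Delta\le2n$. In particular $M\le\sqrt{2n/\kappa}$ and $d,H\le n$.

We rescale the state $\bz$, and the readout inversely, so that every value vector $V_h(\bv_i+\bp_j)$ has norm at most $1$ and $\Lip(f)\le G$. We keep the same names for the rescaled value vectors.

\paragraph{1. Tokens.}
Since $m\ge d+2$, there is a nontrivial affine dependence among the embeddings of some $d+2$ tokens. Put $\nu=d+1$ and label these tokens by $I=\{0,\dots,\nu\}$, with the largest coefficient in absolute value at token $0$. After scaling,
\[
u_0=1,\qquad|u_i|\le1,\qquad\sum_iu_i=0,\qquad\sum_iu_i\bv_i=0.
\]
We only consider inputs over $I$ with $x_n=0$. Let $\omega_h(j,i)>0$ be the unnormalized weight that head $h$ gives to token $i$ at position $j$.

\paragraph{2. Frozen positions.}
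Freeze position $n$ with token $0$. Then, for $h=1,\dots,H$ in turn, choose an unfrozen position $j$ and a token $i\in I$ that maximize $\omega_h(j,i)$. Freeze $x_j=i$, and rescale $\omega_h$ so that this maximum is $1$. Afterwards, every head has weight at least $1$ on the frozen positions. On the $N=n-H-1$ other positions, $\omega_h(j,i)\le1$ for all $h$ and $i$.

\paragraph{3. Blocks.}
Take $r$ as in Proposition~\ref{prop:block}, so that $4H^2\le r\le36d^2H^3M$. Let $\eta=1/(4GHrd)$. For an unfrozen position $j$, let $\ba_j$ list the numbers $\omega_h(j,i)$ and the coordinates of $\omega_h(j,i)V_h(\bv_i+\bp_j)$, for all $h\in[H]$ and $i\in I$. Then $\ba_j\in[-1,1]^K$ with $K=H(d+1)(d+2)$. Apply Lemma~\ref{lem:blocks} to these vectors.

Since $1/\eta\le n^{O(1)}$, we have $\ell=O(Hd^2\log n)$. By \eqref{eq:regime},
\[
2\ell^2r=O\big(d^6H^5M\log^2n\big)=O\big(\sqrt{n/C_0}\,\log^2n\big).
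\]
For a sufficiently large $C_0$ this is at most $n/4$, and also $H+1\le n/4$. The blocks $J_1,\dots,J_r$ therefore have size $\beta$ with $n/(2r)\le\beta\le n/r$. Freeze all remaining positions outside the blocks with token $0$.

\paragraph{4. The block model.}
Let $\bz_0$ be the residual term at position $n$. Let $Z_h\ge1$ and $\bar\bw_h$ be the total weight and the weighted mean value of the frozen positions in head $h$. Define
\[
b_{h,i}=\sum_{j\in J_1}\omega_h(j,i),\qquad
\bw_{h,i}=\frac1{b_{h,i}}\sum_{j\in J_1}\omega_h(j,i)V_h(\bv_i+\bp_j).
\]
The logit is a sum of a token term and a position term. So $\omega_h(j,i)$ is a product of a function of $i$ and a function of $j$, and $\bw_{h,i}-V_h\bv_i$ does not depend on $i$. Thus \eqref{eq:dep} holds. This is our only use of the form of the logits. If all $\bp_j=0$, then $\bw_{h,i}=V_h\bv_i$ for arbitrary logits, which proves the extension stated after the theorem.

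Given a histogram $\bk$, form an input $x$ by filling $k_i$ of the blocks with token $i$, for each $i\in I$. Then $y_{QC}(x)=c_0+\beta k_0$, where $c_0$ is the number of frozen zeros. In each head, the true denominator differs from the one in \eqref{eq:block} by at most $r\eta$. The numerators differ by at most $r\eta\sqrt d$ in norm. The true denominator is at least $1$, and each summand of \eqref{eq:block} has norm at most $1$. Hence
\[
|T(x)-f(\bz^*(\bk))|\le GHr\eta(\sqrt d+1)\le1/2\le\Delta.
\]
So the block model has error $2\Delta$. Also $\beta\le n/(4H^2)\le G/H$, and Proposition~\ref{prop:block} applies. Substituting $\beta\ge n/(72d^2H^3M)$ and $\nu\le2d$, and using $H^{1/H}\le2$, we obtain
\[
G\ge\frac{1}{Cd^6H^8}\cdot\frac nM\Big(\frac n{M\Delta}\Big)^{1/H}=\frac{n\kappa}{Cd^6H^8}.
\]
This proves the first claim. For width $W$ we have $M\le H(W+1)$, so $\kappa(M)\ge\kappa(W+1)/H^2$, which gives the second.
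\end{proof}

\section{Proofs from Section~\ref{sec:VLC}}
\label{app:VLC}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
\emph{Lower bound.} Rescale as above, so that the value vectors have norm at most $1$ and $\Lip(f)\le G$. Comparing the counts $0$ and $n$ gives $G\ge n/(4H)$. Let $M=1+HW$. It suffices to prove $G\ge cH^{-12}n\,\kappa(M)$, and we may assume $\kappa(M)\ge C_0H^{10}$.

Take $\nu=1$ and $r$ as in Proposition~\ref{prop:block}, so that $4H^2\le r\le18H^3M$. As before $M\le\sqrt{2n/\kappa(M)}$, and hence $r\le n$ for large $C_0$. Put $\beta=\lfloor n/r\rfloor$. Then $n/(2r)\le\beta\le G/H$.

Let a block of type $0$ consist of $\beta$ copies of \texttt a, and let a block of type $1$ be empty. Let $Z_h$ and $\bar\bw_h$ be the weight and value of the marker in head $h$. Let $b_{h,0}$ be $\beta$ times the weight of \texttt a, and set $b_{h,1}=0$ and $\bw_{h,0}=\bw_{h,1}=V_h\bv_{\texttt a}$. With $\bz_0$ the residual term at the marker, \eqref{eq:block} is exactly the state on the input with $\beta k_0$ copies of \texttt a. Condition \eqref{eq:dep} holds with $(u_0,u_1)=(1,-1)$. Proposition~\ref{prop:block} now gives $G\ge n\,\kappa(M)/(CH^8)$.

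\emph{Upper bound.} Embed \texttt a, \texttt b and \texttt{\#} as $\be_1$, $\be_2$ and $\be_3$. With $\sigma_h$ as in the proof of Theorem~\ref{thm:upper}, choose $A_h$ so that
\[
A_h\be_3=-\ln(2n/\Delta)\,\be_2+\ln(n/\sigma_h)\,\be_3.
\]
The three symbols then have weights $1$, $\Delta/(2n)$ and $n/\sigma_h$. The marker receives attention $\phi_h(t)$, where $t\in[0,1]$ and $nt$ is within $\Delta/2$ of the count. Use the value matrices from the proof of Theorem~\ref{thm:upper}, and subtract $1$ from its readout. The error is at most $\Delta$, and the same bound on the gain holds.
\end{proof}

\end{document}
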